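# Uniform convergence rates for the Sinkhorn algorithm: $1/k$, $(\log\log k)/k$ or $(\log k)/k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang recently proved that the marginal error of the Sinkhorn algorithm is $O(1/k)$ on every feasible instance. We ask whether this rate survives when a target marginal is allowed to vary. For any cost matrix, with infinite entries permitted, and any first marginal, we determine the worst-case error over the feasible second marginals. It is either exponentially small or of exact order $1/k$, $(\log\log k)/k$ or $(\log k)/k$. A quadratic program on the Dulmage–Mendelsohn graphs of the problem decides which, and a single $4\times4$ pattern exhibits all three slow rates. We also find the optimal dependence of the constant in the $O(1/k)$ bound on the gap $\Delta$ between partial sums of the marginals. In the three slow cases it is $1$, $\log\log(1/\Delta)$ and $\log(1/\Delta)$, in place of $1/\Delta$.

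## 1 Introduction

Fix $\mu$ in the probability simplex $\Delta_m$, with positive entries, a parameter $\tau>0$, and a cost $C\in(\mathbb R\cup\{+\infty\})^{m\times n}$. We assume that the bipartite graph with edge set $\mathcal E=\{(i,j);\ C_{ij}<\infty\}$ is connected, since distinct components do not interact. Write $X_\sharp\pi$ and $Y_\sharp\pi$ for the row and column sums of a matrix $\pi$, and $H$ for relative entropy. The problem
$$\min_{\pi\in\Delta_{\mathcal E}}\ \sum_{(i,j)\in\mathcal E}C_{ij}\pi_{ij}+\tau H(\pi\|\mu\otimes\nu)\quad\text{subject to}\quad X_\sharp\pi=\mu,\quad Y_\sharp\pi=\nu$$
is feasible when $\nu$ belongs to the polytope
$$\mathcal N=\{Y_\sharp\pi;\ \pi\in\Delta_{\mathcal E},\ X_\sharp\pi=\mu\},$$
and its solution is then denoted by $\pi^*$. We call $\nu$ *exactly scalable* if $\pi^*$ is positive on all of $\mathcal E$.

The Sinkhorn algorithm starts from $\pi^0_{ij}\propto e^{-C_{ij}/\tau}\mu_i\nu_j$. It obtains $\pi^{k+1}$ from $\pi^k$ by rescaling the rows to have sums $\mu$ when $k$ is even, and the columns to have sums $\nu$ when $k$ is odd. Columns with $\nu_j=0$ stay equal to zero. We measure progress by
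$$E_k(\nu)=\|X_\sharp\pi^k-\mu\|_1+\|Y_\sharp\pi^k-\nu\|_1,\qquad V_k(\nu)=\tau H(\pi^*\|\pi^k).$$
Our question is how many iterations must be budgeted when $\nu$ is not known in advance, or is known only approximately.

**State of the art and contributions.** For a fixed $\nu$, the rate is understood. The iterates converge to $\pi^*$ [SK67, Csi75], exponentially fast in the exactly scalable case [Sou91, QGGU25]. For any other positive $\nu\in\mathcal N$, one has $E_k=\Omega(1/k)$ [QGGU25]. Wang improved the upper bound $O(1/\sqrt k)$ of [Lég21] to $O((\log k)/k)$ [Wan26a], and then to $O(1/k)$ [Wan26b]. The constants in both of these bounds grow like $1/\Delta(\nu)$, where $\Delta(\nu)$ is the smallest nonzero value of $|\sum_{i\in I}\mu_i-\sum_{j\in J}\nu_j|$ over all $I,J$. So neither bound is uniform in $\nu$.

Spectral bounds such as [He26] also degenerate as the spectral gap of $\pi^*$ closes. Holmes [Hol26] gives an expansion that is uniform through such a degeneration, for two blocks and a perturbation of the zero entries of the matrix. In general, a uniform $O((\log k)/k)$ bound can be derived from known estimates on approximate scalings (Proposition 2.5). We determine exactly when, and by how much, that bound can be improved.

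**Theorem 1.1.** *Either $\sup_{\mathcal N}E_k$ and $\sup_{\mathcal N}V_k$ decay exponentially, or*
$$\sup_{\nu\in\mathcal N}E_k(\nu)=\Theta\Big(\frac{L(k)}k\Big),\qquad\sup_{\nu\in\mathcal N}V_k(\nu)=\Theta\Big(\frac{L(k)^2}k\Big),$$
*where $L(k)$ is one of $1$, $\log\log k$ and $\log k$. The case that occurs is decided by a finite test involving only $\mu$ and $\mathcal E$.*

Theorem 3.8 gives the test, and also covers neighborhoods of a given marginal. For instance, triangular patterns have uniform rate $1/k$, while tridiagonal patterns of size at least $5$ have uniform rate $(\log k)/k$. For the pattern
$$\begin{pmatrix}*&0&*&0\\0&*&*&*\\0&0&*&0\\0&0&0&*\end{pmatrix},\qquad\sup_{\nu\in\mathcal N}E_k(\nu)\asymp\begin{cases}1/k&\text{if }\mu_1\mu_4<\mu_2\mu_3,\\(\log\log k)/k&\text{if }\mu_1\mu_4=\mu_2\mu_3,\\(\log k)/k&\text{if }\mu_1\mu_4>\mu_2\mu_3.\end{cases}\tag{1.1}$$
The middle case includes the uniform distribution $\mu$.

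We further show that the best constant in the $O(1/k)$ bound has order $L(1/\Delta)$ (Corollary 3.9), and we treat perturbations of both marginals (Corollary 3.10). Unlike [Wan26b], we do not track how constants depend on the dimensions or on $C/\tau$.

The mechanism is as follows. At a marginal that is not exactly scalable, some entries of $\pi^k$ tend to zero. A nearby marginal may need a mass $\delta$ on one of them, and the algorithm takes about $1/\delta$ iterations to notice. If the entry has by then fallen to $\delta e^{-R}$, rebuilding it takes about $R/\delta$ more iterations. We show that the worst undershoot $R$ has order $L(1/\delta)$. The main difficulty is the upper bound, because a perturbation can involve many scales at once.

Two ingredients come from elsewhere. The quadratic program (3.1) defines the weight grading of Haiden, Katzarkov, Kontsevich and Pandit [HKKP17], and is also the variance problem for weighted posets [Eng97, Chapter 4]. The authors of [HKKP17] discovered iterated logarithms in the trajectories of an associated gradient flow, and their four-vertex example underlies (1.1). The comparison of iterates with a logarithmic curve in Euclidean norm follows the analysis of gradient descent in [SHNGS18]. The dynamical results of both works concern one fixed instance.

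Section 2 reduces upper bounds on the rate to entrywise lower bounds on the iterates. Section 3 proves the classification, and Section 4 lists remaining questions.

## 2 Preliminaries

The symbols $O(\cdot)$, $\lesssim$ and $\asymp$ hide constants that may depend on $\mu$, $C$, $\tau$ and on the set in which $\nu$ varies. They do not depend on $\nu$ itself, on iteration counts, or on the parameter $R$ below. The norm $\|\cdot\|$ is the supremum norm. Products of vectors and inequalities between matrices are entrywise.

### 2.1 Dual iterates and optimality metrics

Let $D(a\|b)=a\log(a/b)-a+b\ge0$, so that $V_k=\tau\sum_{ij}D(\pi^*_{ij}\|\pi^k_{ij})$. By [ANR17, Lemma 2] and Pinsker's inequality,
$$V_k-V_{k+1}=\tau H(\mu\|X_\sharp\pi^k)+\tau H(\nu\|Y_\sharp\pi^k)\ge\tfrac\tau2E_k^2\qquad(k\ge1).\tag{2.1}$$
Also $E_{k+1}\le\|\pi^{k+1}-\pi^k\|_1=E_k$ for $k\geq1$, so both metrics are non-increasing.

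Put $K_{ij}=e^{-C_{ij}/\tau}\mu_i$ and, for $x\in\mathbb R^m$,
$$Q[x]_{ij}=\frac{K_{ij}e^{x_i}}{\sum_{i'}K_{i'j}e^{x_{i'}}},\qquad\pi_\nu[x]_{ij}=Q[x]_{ij}\,\nu_j,\qquad\Phi_\nu(x)=x-\log\frac{X_\sharp\pi_\nu[x]}\mu.$$
Then $\pi^{2t}=\pi_\nu[x^t]$ for $t\ge1$, where $x^1_i=-\log\sum_je^{-C_{ij}/\tau}\nu_j$ and $x^{t+1}=\Phi_\nu(x^t)$. The map $\Phi_\nu$ preserves order and commutes with adding constants, so it is non-expansive for $\|\cdot\|$.

**Lemma 2.1.** *For all $\nu,\nu'\in\mathcal N$:*

1. *$\|x^1\|\lesssim1$ and $V_1\lesssim1$;*
2. *$\mu\,(x^{t+1}-x^t)=\mu-X_\sharp\pi^{2t}+\zeta^t$, where $\sum_{t\geq 1}\big(\|\zeta^t\|+\|x^{t+1}-x^t\|^2\big)\lesssim1$;*
3. *$\|x^t(\nu)-x^t(\nu')\|\lesssim t\,\|\nu-\nu'\|$.*

*Proof.* Feasibility gives $\sum_{j:(i,j)\in\mathcal E}\nu_j\ge\mu_i$. Hence $x^1$ is bounded and Lipschitz in $\nu$, and $\pi^1_{ij}\asymp\nu_j\ge\pi^*_{ij}$ on $\mathcal E$. This proves item 1.

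Item 2 follows by summing (2.1), since $\zeta^t_i=D(\mu_i\|(X_\sharp\pi^{2t})_i)$. In particular the increments $x^{t+1}-x^t$ are bounded, so $X_\sharp\pi^{2t}\gtrsim1$.

As $\|\pi_\nu[x]-\pi_{\nu'}[x]\|_1=\|\nu-\nu'\|_1$, the maps $\Phi_\nu$ and $\Phi_{\nu'}$ differ by $O(\|\nu-\nu'\|)$ at $x^t(\nu)$ when $\|\nu-\nu'\|$ is small. Non-expansiveness gives item 3 for such pairs. Subdividing the segment $[\nu,\nu']$ gives it in general. ∎

### 2.2 Flows on acyclic graphs

A *flow* on a directed acyclic graph (DAG) is a nonnegative vector $u$ indexed by the arcs. Its net inflow is $(\partial u)_p=\sum_ou_{op}-\sum_qu_{pq}$. Every flow decomposes into paths that run from vertices with $\partial u<0$ to vertices with $\partial u>0$. In particular,
$$\|u\|\le\|\partial u\|_1.\tag{2.2}$$

The next lemma is a cut argument of the kind used to bound scaling factors in [KLRS08, ALOW17, BLNW20].

**Lemma 2.2.** *Let $c$ and $\bar u$ be positive flows on a DAG with $N$ vertices, and let $B=\|\log(\bar u/c)\|$. There is $\xi$ with $\|\xi\|\le NB$ such that $u_{pq}=c_{pq}e^{\xi_p-\xi_q}$ satisfies $\partial u=\partial\bar u$.*

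*Proof.* We may assume the graph connected. The function $\sum_{pq}\big[c_{pq}e^{\xi_p-\xi_q}-\bar u_{pq}(\xi_p-\xi_q)\big]$ is coercive modulo constants. Take a minimizer with $\min\xi=0$. It satisfies $\partial u=\partial\bar u$.

Suppose two consecutive values of $\xi$ differ by more than $B$, and let $A$ be the set of vertices above this gap. Then $u>\bar u$ on arcs leaving $A$ and $u<\bar u$ on arcs entering $A$. This contradicts $\sum_A\partial u=\sum_A\partial\bar u$. ∎

We also need a quantitative form of the classical cycle argument for the uniqueness of scalings (see [Puk14]).

**Lemma 2.3.** *We have $\|\pi^k-\pi^*\|\le E_k$, and $\pi^*$ is Lipschitz in $\nu\in\mathcal N$.*

*Proof.* Let $\pi,\pi'$ be limits of matrices of the form $(a_iK_{ij}b_j)$ with $a,b\geq0$. If $A,A'$ are the alternating edge classes of a cycle of $\mathcal E$, then $\prod_A(\pi/K)=\prod_{A'}(\pi/K)$, and likewise for $\pi'$.

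Orient $(i,j)$ from $i$ to $j$ when $\pi_{ij}>\pi'_{ij}$, and from $j$ to $i$ when $\pi_{ij}<\pi'_{ij}$. The two product identities rule out a directed cycle. So (2.2) gives
$$\|\pi-\pi'\|\le\|X_\sharp(\pi-\pi')\|_1+\|Y_\sharp(\pi-\pi')\|_1.$$
This applies to all iterates and to their limits. ∎

### 2.3 The undershoot

Define the *undershoot* up to time $T$ by
$$R_T(\nu)=\min\{R\ge1;\ \pi^{2t}\ge e^{-R}\pi^*\text{ for all }1\le t\le T\}.$$
It is a relative version of the condition $\pi^k_{ij}\ge\pi^*_{\min}/2$ on which the local analysis of [Wan26b] rests. By Lemma 2.3, it is lower semicontinuous in $\nu$.

**Lemma 2.4.** *For all $k\ge1$, we have $V_k\lesssim R_k^2/k$ and $E_k\lesssim R_k/k$.*

*Proof.* We have $D(a\|b)\le b-a$ when $a\le b$, and $D(a\|b)\le(a-b)\log(a/b)$ when $a>b$. Lemma 2.3 therefore gives $V_{2t}\lesssim R_kE_{2t}$ for $t\le k$.

We conclude as in [DGK18, GN25]. By (2.1), $V_{2t+2}\le V_{2t}-cV_{2t}^2/R_k^2$ for a constant $c>0$. Thus $1/V_{2t}$ increases by at least $c/R_k^2$ at each step, and $V_l\lesssim R_k^2/l$ for $l\le k$. Finally, (2.1) and monotonicity give $kE_k^2\lesssim V_{\lceil k/2\rceil}$. ∎

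**Proposition 2.5.** *For all $\nu\in\mathcal N$ and $T\ge2$, we have $R_T(\nu)\lesssim\log T$.*

*Proof.* Apply Lemma 2.2 to $\mathcal E$, oriented from rows to columns, with $c=K$ and $\bar u=\pi^*+1/T$. The row part $\hat x$ of $\xi$ satisfies $\|\hat x\|\lesssim\log T$ and $X_\sharp\pi_\nu[\hat x]=\mu+O(1/T)$.

For large $T$, it follows that $\|\Phi_\nu(\hat x)-\hat x\|\lesssim1/T$, so $\|x^t-\hat x\|\le\|x^1-\hat x\|+O(t/T)$. Hence $\|x^t\|\lesssim\log T$ for $t\le T$. For bounded $T$, this estimate follows from Lemma 2.1. Thus $\pi^{2t}_{ij}\ge T^{-O(1)}\nu_j\ge T^{-O(1)}\pi^*_{ij}$ on $\mathcal E$. ∎

## 3 Main result

We first attach a type to each feasible marginal (Section 3.1). We then describe the iterates over one time scale (Section 3.2), and deduce the upper and lower bounds (Sections 3.3 and 3.4). The classification is stated in Section 3.5.

### 3.1 Blocks, heights and types

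Let $\mathcal S(\nu)$ be the support of $\pi^*$. It is the union of the supports of all feasible plans, and on it $\pi^*$ has the form $K_{ij}e^{\alpha_i+\beta_j}$ [Wan26b, Sections 2.3 and 3.1].

The *blocks* of $\nu$ are the connected components $I_p\sqcup J_p$ of $\mathcal S(\nu)$, with masses $M_p=\sum_{I_p}\mu_i=\sum_{J_p}\nu_j$. A column with $\nu_j=0$ forms a block by itself, which we call *null*. Let $P_+$ be the set of non-null blocks and $J_+$ the set of their columns. For $p\ne q$, draw an arc $p\to q$ when $\mathcal E$ meets $I_p\times J_q$.

The *residual graph* of a feasible plan $\pi$ has an arc $i\to j$ for each $(i,j)\in\mathcal E$, and an arc $j\to i$ whenever $\pi_{ij}>0$. Its strongly connected components are exactly the blocks. Indeed, $\pi^*-\pi$ is a circulation in this graph, and conversely mass can be pushed around any of its directed cycles. The blocks therefore form a DAG. It is the Dulmage–Mendelsohn DAG used in [Wan26b], with connected blocks and with the null columns added as sinks.

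Define the *heights* $(w_p)_{p\in P_+}$ as the unique solution of
$$\min_w\ \tfrac12\sum_{p\in P_+}M_pw_p^2\quad\text{subject to}\quad w_q-w_p\ge1\ \text{ for all arcs }p\to q\text{ in }P_+.\tag{3.1}$$
For a null block $q$, put $w_q=1+\max_{p\to q}w_p$. We use the following terms.

- An arc $p\to q$ is *tight* if $w_q-w_p=1$.
- It is a *cover* if it is the only directed path from $p$ to $q$. Tight arcs are covers, and the endpoints of any arc are joined by a path of covers.
- A *multiplier* is a flow $u$ on the tight arcs in $P_+$ such that $\partial u=Mw$. By the Karush–Kuhn–Tucker conditions, a feasible point of (3.1) is optimal if and only if it admits a multiplier.
- A cover in $P_+$ is *idle* if every multiplier vanishes on it.

**Definition 3.1.** The *type* of $\nu\in\mathcal N$ is

- $3$ if some cover is not tight;
- $2$ if all covers are tight and one of them is idle;
- $1$ if all covers are tight, none is idle, and there is an arc in $P_+$;
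- $0$ if there is no arc in $P_+$, in which case all covers are tight.

In types $0$ and $1$, averaging yields a multiplier that is positive on every tight arc in $P_+$.

The set $\mathcal S(\nu)$ is constant on each relatively open face of $\mathcal N$. Indeed, if $\nu$ and $\nu'$ lie in the same open face, then $\nu$ is a proper convex combination of $\nu'$ and a point of $\mathcal N$, so $\mathcal S(\nu')\subset\mathcal S(\nu)$. There are thus finitely many block structures, and we let constants depend on them.

### 3.2 Local analysis over one time scale

We compare the iterates for $\nu$ with a motion of the blocks of a possibly different marginal $\nu'\in\mathcal N$. In this subsection, the blocks and heights are those of $\nu'$. A vector $z\in\mathbb R^{P_+}$ is also viewed as the element of $\mathbb R^m$ equal to $z_p$ on $I_p$.

**Definition 3.2.** Consider a matrix $\gamma_{ij}=K_{ij}e^{\alpha_i+\beta_j}\mathbf 1_{j\in J_+}$, and let $\mu^\circ,\nu^\circ$ be the marginals of its block-diagonal part. We call $\gamma$ a *$(\delta,\kappa)$-model* for $\nu$ if $\|\mu^\circ-\mu\|+\|\nu^\circ-\nu\|\le\delta$ and every non-null block has a spanning tree on which $\gamma\ge\kappa$. For arcs $p\to q$ in $P_+$, we set
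$$\Gamma_{pq}=\sum_{I_p\times J_q}\gamma_{ij},\qquad\phi[z]_{pq}=\Gamma_{pq}e^{z_p-z_q}.$$

**Lemma 3.3.** *For each $\Lambda\ge1$ there is $B\ge1$ with the following property. Let $1\le a\le b$, let $\gamma$ be a $(\Lambda/b,\kappa)$-model for $\nu$, and let $s\ge B/\kappa$. Suppose that $z^a,\dots,z^b\in\mathbb R^{P_+}$ satisfy*
$$\|z^{t+1}-z^t\|+\|\phi[z^t]\|\le\frac\Lambda{t+s}\quad(a\le t<b),\qquad\sum_{t=a}^{b-1}\big\|M(z^{t+1}-z^t)-\partial\phi[z^t]\big\|\le\Lambda.\tag{3.2}$$
*Then $d^t=x^t-\alpha-z^t$ satisfies $\|d^t\|\le B(1+\|d^a\|)$ for $a\le t\le b$.*

*Proof.* Constants here may depend on $\Lambda$, but not on $\gamma$, $\kappa$ or $s$. Fix $t$, and put $\rho_{ij}=\gamma_{ij}e^{z^t_p-z^t_q}$ on $I_p\times J_q$ for $p,q\in P_+$. This matrix agrees with $\gamma$ inside the blocks, and its other entries are $O(1/(t+s))$.

Modify $\rho$ on the spanning trees to obtain a matrix $\sigma$ with
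$$Y_\sharp\sigma=\nu^\circ,\qquad(X_\sharp\sigma)_i=\mu^\circ_i-\frac{\mu_i}{M_p}(\partial\phi[z^t])_p\quad(i\in I_p).$$
This is possible because, on each block $p$, the total row sum minus the total column sum equals $-(\partial\phi[z^t])_p$, both for $\rho$ and for the prescribed marginals. The modifications are $O(1/(t+s))$, so $\sigma\ge0$ if $B$ is large.

Let $\pi=\pi_{\nu^\circ}[x^t]$, which is within $O(1/b)$ of $\pi^{2t}$. Lemma 2.1 and (3.2) give
$$\mu\,(d^{t+1}-d^t)=X_\sharp\sigma-X_\sharp\pi+\varepsilon^t,\qquad\sum_{t=a}^{b-1}\|\varepsilon^t\|\lesssim1.$$
On edges with $j\in J_+$, the quantity $\log(\pi_{ij}/\rho_{ij})-d^t_i$ depends only on $j$. Since $Y_\sharp\sigma=Y_\sharp\pi$, summing over these edges gives
$$\begin{aligned}\langle d^t,X_\sharp\sigma-X_\sharp\pi\rangle&=\sum(\sigma_{ij}-\pi_{ij})\log\frac{\pi_{ij}}{\rho_{ij}}\\&=\sum\big[D(\sigma_{ij}\|\rho_{ij})-D(\sigma_{ij}\|\pi_{ij})-D(\pi_{ij}\|\rho_{ij})\big]\\&\le\sum\frac{(\sigma_{ij}-\rho_{ij})^2}{\rho_{ij}}\lesssim\frac1{\kappa(t+s)^2}.\end{aligned}$$
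With $\|d\|_\mu^2=\sum_i\mu_id_i^2$, we deduce
$$\|d^{t+1}\|_\mu^2\le\|d^t\|_\mu^2+O\big(\|\varepsilon^t\|\,\|d^t\|_\mu\big)+O\Big(\frac1{\kappa(t+s)^2}\Big)+\|d^{t+1}-d^t\|_\mu^2.$$
The last two terms have bounded sums, by $\kappa s\ge1$, Lemma 2.1 and (3.2). So $A=\max_t\|d^t\|_\mu$ satisfies $A^2\le\|d^a\|_\mu^2+O(A)+O(1)$, which proves the lemma. ∎

**Proposition 3.4.** *Let $R\ge1$ and $1\le a\le b$, and let $\gamma$ be an $(O(1/b),e^{-R}/a)$-model for $\nu$. Suppose that*

- *$\|x^a-\alpha\|\le R$;*
- *$a\Gamma_{pq}\le e^R$ on all arcs in $P_+$, and $a\Gamma_{pq}\ge e^{-R}$ on the tight ones;*
- *either some multiplier is positive on all tight arcs in $P_+$, or $e^R\ge\log b$.*

*Then $x^t=x^a+w\log(t/a)+O(R)$ for $a\le t\le b$.*

*Proof.* Fix a multiplier $u^0$ depending only on the block structure, positive on all tight arcs in $P_+$ if possible. On these arcs, put $\bar u=u^0$ if $u^0$ is positive, and $\bar u=u^0+e^{-R}$ otherwise.

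Apply Lemma 2.2 to these arcs with $c=a\Gamma$. We obtain $\xi=O(R)$ such that $u_{pq}=a\Gamma_{pq}e^{\xi_p-\xi_q}$ satisfies $\partial u=\partial\bar u$. By (2.2), $u=O(1)$. For a large constant $B'$, set
$$s=ae^{B'R},\qquad z^t=\xi+w\log\frac{t+s}a.$$
Then $z^{t+1}-z^t=w/(t+s)+O((t+s)^{-2})$, and $\phi[z^t]=u/(t+s)$ on tight arcs. On the other arcs, $w_q-w_p\ge1+\eta$ for a constant $\eta>0$. For large $B'$ this gives
$$\phi[z^t]_{pq}\le\frac{e^{O(R)}a^\eta}{(t+s)^{1+\eta}}\le\frac{s^\eta}{(t+s)^{1+\eta}},$$
whose sum over $t$ is at most $1/\eta$. When $\bar u\ne u^0$, the difference $\partial u-Mw$ contributes a further $O(e^{-R}\log b)=O(1)$ to the sum in (3.2).

So (3.2) holds with a constant $\Lambda$ independent of $B'$. Increase $B'$ so that $s\ge Bae^R$. Lemma 3.3 then yields $x^t=\alpha+z^t+O(R)$. The claim follows because $\log((t+s)/t)=O(R)$ for $t\geq a$. ∎

### 3.3 Upper bound across all time scales

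For $T\ge16$, put $L_1(T)=1$, $L_2(T)=\log\log T$ and $L_3(T)=\log T$.

**Proposition 3.5.** *Let $r>0$ and $\theta\in\{1,2\}$. If every point of $\mathcal N$ within distance $r$ of $\nu\in\mathcal N$ has type at most $\theta$, then $R_T(\nu)\lesssim L_\theta(T)$. The constant may depend on $r$.*

*Proof.* Exactly scalable marginals are dense in $\mathcal N$, and $R_T$ is lower semicontinuous. After halving $r$, we may therefore assume that $\pi^*_{ij}=K_{ij}e^{\alpha^*_i+\beta^*_j}$ on all of $\mathcal E$. Call an edge $(i,j)$

- *heavy* at time $t$ if $\pi^*_{ij}\ge1/t$;
- *$R$-strong* at time $t$ if $\pi^{2t}_{ij}\ge e^{-R}\min(\nu_j,1/t)$.

Let $\mathcal D(t,R)$ be the directed graph with an arc $i\to j$ for each $R$-strong edge and an arc $j\to i$ for each heavy edge. We say that time $t$ is *$R$-controlled* if, for every $(i,j)\in\mathcal E$,

**(a)** $e^{-R}\pi^*_{ij}\le\pi^{2t}_{ij}\le e^R\max(\pi^*_{ij},1/t)$;

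**(b)** $\mathcal D(t,R)$ contains a directed path from $i$ to $j$.

Fix a large constant $t_0$, so that in particular every row has a heavy edge at time $t_0$. For $t\le t_0$ we have $\pi^{2t}_{ij}\asymp\nu_j$ on $\mathcal E$, so these times are $O(1)$-controlled.

**Claim.** *Let $t_0\le a<b\le T$, and suppose that the heavy edges are the same at times $a,\dots,b-1$. If $a$ is $R$-controlled with $R\ge L_\theta(T)$, then every $t\in[a,b]$ is $O(R)$-controlled.*

The set of heavy edges only grows, so it changes at most $|\mathcal E|$ times. Applying the claim at most $|\mathcal E|+1$ times shows that every $t\le T$ is $O(L_\theta(T))$-controlled. By (a), this proves the proposition.

We prove the claim in four steps. Heavy and strong refer to time $a$ unless stated otherwise. Edges that are not heavy satisfy $\pi^*_{ij}<1/(b-1)\le2/b$.

*Step 1: the blocks seen at this scale.* In each row of $\pi^*$, move the mass of the non-heavy edges onto a heavy edge. The resulting plan has a second marginal $\nu'\in\mathcal N$ with $\|\nu'-\nu\|\lesssim1/b$. For $t_0$ large, $\nu'$ has type at most $\theta$. We use its blocks and heights, so all covers are tight.

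The support of this plan is the set of heavy edges, so these edges lie inside blocks. Moreover, $\nu_j\ge1/a$ for $j\in J_+$, and $\nu_j\lesssim1/b$ for $j\notin J_+$.

Let $\mathcal D$ be the residual graph of the plan. By (b), its subgraph $\mathcal D(a,R)$ has the same reachability relation. Hence each block is strongly connected in $\mathcal D(a,R)$. Also, for each cover $p\to q$, the set $I_p\times J_q$ contains an $R$-strong edge, because a path from $p$ to $q$ cannot visit a third block. Choose one such edge for each cover and call it *marked*.

*Step 2: motion of the potentials.* Write $\pi^{2a}_{ij}=\pi^*_{ij}e^{h_i-h_j}$, where $h$ is a function on the disjoint union of rows and columns with $h_i=x^a_i-\alpha^*_i$ on rows. By (a), $h$ increases by at most $R$ along each arc of $\mathcal D$. So there are numbers $\bar h_p$ with $h=\bar h_p+O(R)$ on block $p$.

For $p,q\in P_+$, put $\alpha_i=\alpha^*_i+\bar h_p$ and $\gamma_{ij}=\pi^*_{ij}e^{\bar h_p-\bar h_q}$ on $I_p\times J_q$. Then $x^a=\alpha+O(R)$, and $\gamma_{ij}=e^{O(R)}\pi^{2a}_{ij}$ for $j\in J_+$.

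The block-diagonal part of $\gamma$ is that of $\pi^*$, so its marginals are within $O(1/b)$ of $\mu,\nu$. Each non-null block is connected by edges that are heavy or strong, and on these $\gamma\ge e^{-O(R)}/a$. Property (a) gives $a\Gamma_{pq}\le e^{O(R)}$, and the marked edges give $a\Gamma_{pq}\ge e^{-O(R)}$ on covers in $P_+$. Finally, either $\nu'$ has type at most $1$, or $\theta=2$ and $e^R\ge\log b$.

Proposition 3.4 thus applies, with $R$ replaced by a constant multiple of it:
$$x^t=x^a+w\log(t/a)+O(R)\qquad(a\le t\le b).$$

*Step 3: motion of the entries.* For $(i,j)\in\mathcal E\cap(I_p\times J_q)$, we show that
$$\pi^{2t}_{ij}=e^{O(R)}\,\pi^{2a}_{ij}\times\begin{cases}(a/t)^{w_q-w_p}&\text{if }q\in P_+,\\(a/t)^{w_q-w_p-1}&\text{if }q\text{ is null}.\end{cases}\tag{3.3}$$
By definition,
$$\pi^{2t}_{ij}=\frac{\pi^{2a}_{ij}\,e^{x^t_i-x^a_i}}{\sum_{i'}(\pi^{2a}_{i'j}/\nu_j)\,e^{x^t_{i'}-x^a_{i'}}}.$$
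The denominator is an average over the neighbors of $j$. Their largest height is $w_q$ if $q\in P_+$, and $w_q-1$ if $q$ is null. It suffices to find a neighbor of that height with weight $\pi^{2a}_{i'j}/\nu_j\ge e^{-O(R)}$.

If $q\in P_+$, take the largest entry of column $j$ of $\pi^*$. It is heavy, hence inside the block, and its weight is at least $e^{-R}/m$ by (a). If $q$ is null, take a marked edge entering $j$ and use $\nu_j\lesssim1/a$.

*Step 4: control at time $t$.* Inside blocks, (3.3) and Step 2 give $\pi^{2t}_{ij}=e^{O(R)}\pi^*_{ij}$. Between blocks we have $\pi^{2t}_{ij}\le e^{O(R)}/t$. This follows from (3.3) when $j\in J_+$, and from $\nu_j\lesssim1/b$ otherwise. The upper bound in (a) follows.

Since covers are tight, (3.3) shows that the marked edges are $O(R)$-strong at time $t$. So are the strong edges inside blocks, and heavy edges stay heavy. Given $(i,j)\in\mathcal E$, follow a path of covers through the marked edges, crossing each block within $\mathcal D(a,R)$. This produces a path from $i$ to $j$ and proves (b).

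Finally, write $\pi^{2t}_{ij}=\pi^*_{ij}e^{h'_i-h'_j}$. A marked edge $(i',j')$ has $\pi^*_{i'j'}\le\min(\nu_{j'},2/t)\le e^{O(R)}\pi^{2t}_{i'j'}$. So $h'$ increases by at most $O(R)$ along every arc of the path just constructed. Hence $h'_j\le h'_i+O(R)$, which is the lower bound in (a). ∎

### 3.4 Lower bounds

In this subsection we fix $\nu^0\in\mathcal N$ of type $\theta\ge1$, use its blocks, and let constants depend on it. The first lemma concerns the iterates for $\nu^0$ itself.

**Lemma 3.6.** *If $\theta=1$, then $E_k(\nu^0),V_k(\nu^0)\gtrsim1/k$. If $\theta\ge2$, there are a cover $p\to q$ and $c>0$ such that, for large $t$ and all $(i,j)\in I_p\times J_q$,*
$$Q[x^t(\nu^0)]_{ij}\le e^{-cL_\theta(t)}\times\begin{cases}1/t&\text{if }q\in P_+,\\1&\text{if }q\text{ is null}.\end{cases}\tag{3.4}$$

*Proof.* The scaling factors of $\pi^*$ on $\mathcal S(\nu^0)$ define a $(0,\kappa)$-model for some $\kappa>0$. Proposition 3.4 with $a=1$ and $b=t$ gives $x^t=w\log t+O(R)$, where $R=O(1)$ if $\theta=1$ and $R=O(\log\log t)$ in general. On $\mathcal E\cap(I_p\times J_q)$, the entry $Q[x^t]_{ij}$ is therefore $e^{O(R)}t^{w_p-w_q}$ if $q\in P_+$, and $e^{O(R)}t^{w_p-w_q+1}$ if $q$ is null.

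If $\theta=1$, a tight arc in $P_+$ provides an entry with $\pi^*_{ij}=0$ and $\pi^{2t}_{ij}\gtrsim1/t$. Both $E_{2t}$ and $V_{2t}/\tau$ are at least this entry, which recovers the lower bound of [QGGU25]. If $\theta=3$, any cover that is not tight satisfies (3.4).

Suppose now that $\theta=2$. Let $u[\xi]$ be the restriction of $\phi[\xi]$ to the covers in $P_+$, and consider the convex function
$$W(\xi)=\sum u[\xi]_{pq}+\langle Mw,\xi\rangle.$$
It is bounded below, because $\langle Mw,\xi\rangle=-\sum u^0_{pq}(\xi_p-\xi_q)$ for any multiplier $u^0$. Let $\xi(\lambda)$ be its gradient flow,
$$M\xi'=\partial u[\xi]-Mw,\qquad\xi(0)=0.$$
By convexity, $\sum_pM_p\xi_p'^2$ is non-increasing, so the flow exists for all $\lambda\geq0$. The integral of this quantity is at most $W(0)-\inf W$. Hence
$$\|\partial u[\xi(\lambda)]-Mw\|\lesssim(1+\lambda)^{-1/2}.$$
By (2.2), $u[\xi(\lambda)]$ is bounded, and therefore so is $\xi''$.

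Hoffman's error bound [Hof52] states that the distance from $u\ge0$ to the nonempty polyhedron $\{u\ge0;\ \partial u=Mw\}$ is $O(\|\partial u-Mw\|)$. On an idle cover $p\to q$, we thus have $u[\xi(\lambda)]_{pq}\lesssim\lambda^{-1/2}$.

Put $z^t=w\log(t+s)+\xi(\log(t+s))$. On covers, $\phi[z^t]=u[\xi(\log(t+s))]/(t+s)$. Any other arc is spanned by a path of at least two covers, so there $\phi[z^t]\lesssim(t+s)^{-2}$. Taylor's formula now gives
$$M(z^{t+1}-z^t)-\partial\phi[z^t]=O((t+s)^{-2}),$$
with constants independent of $s\ge1$. For a large constant $s$, Lemma 3.3 yields $x^t=z^t+O(1)$ for all $t$. On the idle cover, $Q[x^t]_{ij}\lesssim e^{z^t_p-z^t_q}\lesssim1/(t\sqrt{\log t})$, which implies (3.4). ∎

We now perturb $\nu^0$ so that mass is forced through this cover.

**Proposition 3.7.** *Suppose that $\theta\ge2$. There are $v\in\mathbb R^n$ and $c'>0$ such that, for large $t$ and $\delta=c'L_\theta(t)/t$, the marginal $\nu=\nu^0+\delta v$ is exactly scalable and*
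$$E_{2t}(\nu)\ge\delta/2,\qquad V_{2t}(\nu)\gtrsim\delta\,L_\theta(t).$$

*Proof.* Let $p\to q$ be the cover in (3.4). Choose $(i_0,j_0)\in\mathcal E\cap(I_p\times J_q)$, an edge $(i_0,j_1)\in\mathcal S(\nu^0)$, and an exactly scalable $\nu^1\in\mathcal N$. Put
$$v=\mathbf 1_{j_0}-\mathbf 1_{j_1}+\tfrac18(\nu^1-\nu^0).$$
Starting from $(1-\delta/8)\pi^*(\nu^0)+(\delta/8)\pi^*(\nu^1)$, move mass $\delta$ from $(i_0,j_1)$ to $(i_0,j_0)$. For small $\delta$, this gives a feasible plan for $\nu$ that is positive on $\mathcal E$.

Let $\pi\in\Delta_{\mathcal E}$ satisfy $Y_\sharp\pi=\nu$, and let $\Pi$ be the flow it induces between the blocks of $\nu^0$. Then
$$\|\partial\Pi-\delta(\mathbf 1_q-\mathbf 1_p)\|_1\le\delta/4+\|X_\sharp\pi-\mu\|_1.$$
In a path decomposition of $\Pi$, the paths from $p$ to $q$ carry at least $\delta$ minus this error. Since $p\to q$ is a cover,
$$\Pi_{pq}\ge\tfrac34\delta-\|X_\sharp\pi-\mu\|_1.\tag{3.5}$$

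On the other hand, $\|x^t(\nu)-x^t(\nu^0)\|\lesssim c'L_\theta(t)$ by Lemma 2.1. If $c'$ is small, (3.4) therefore holds for $x^t(\nu)$ with $c/2$ in place of $c$. We also have $1/t\le\delta$ for large $t$, and $\nu_{j_0}\le2\delta$ if $q$ is null. So the flow induced by $\pi^{2t}(\nu)$ satisfies
$$\Pi^{2t}_{pq}\le\delta e^{-cL_\theta(t)/3}$$
for large $t$. Then (3.5) gives $E_{2t}\ge\delta/2$.

Applied to $\pi^*(\nu)$, (3.5) gives $\Pi^*_{pq}\ge3\delta/4$. By the log-sum inequality, $V_{2t}\ge\tau D(\Pi^*_{pq}\|\Pi^{2t}_{pq})\gtrsim\delta L_\theta(t)$. ∎

### 3.5 The classification

Call a nonempty compact set $\mathcal U\subset\mathcal N$ *regular* if every relatively open face of $\mathcal N$ that meets $\mathcal U$ also meets the interior of $\mathcal U$ in $\mathcal N$. The polytope $\mathcal N$ is regular. So is its intersection with a closed ball around any of its points, for all but finitely many radii.

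**Theorem 3.8.** *Let $\mathcal U$ be regular, and let $\theta$ be the largest type of its points. If $\theta=0$, then $\sup_{\mathcal U}E_k$ and $\sup_{\mathcal U}V_k$ are $O(e^{-ck})$ for some $c>0$. Otherwise, for all large $k$,*
$$\sup_{\nu\in\mathcal U}E_k(\nu)\asymp\frac{L_\theta(k)}k,\qquad\sup_{\nu\in\mathcal U}V_k(\nu)\asymp\frac{L_\theta(k)^2}k.$$
*The same holds if the suprema are restricted to exactly scalable marginals.*

*Proof.* Suppose an open face $F$ is at distance zero from $\mathcal U$. Then some open face contained in $\overline F$ meets $\mathcal U$, and hence meets its interior. So $F$ meets $\mathcal U$ too. Consequently there is $r>0$ such that all points of $\mathcal N$ within distance $r$ of $\mathcal U$ have type at most $\theta$.

For $\theta\ge1$, the upper bounds now follow from Lemma 2.4 and Propositions 2.5 and 3.5. For the lower bounds, choose $\nu^0$ of type $\theta$ in the interior of $\mathcal U$. Apply Lemma 3.6 or Proposition 3.7 with $t=\lceil k/2\rceil$, and use monotonicity.

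The marginals of Proposition 3.7 are exactly scalable. When $\theta=1$, we can approximate $\nu^0$ by such marginals, since $E_k$ and $V_k$ are lower semicontinuous in $\nu$. The case $\theta=0$ is treated in Appendix A. ∎

Taking $\mathcal U=\mathcal N$ gives Theorem 1.1. The next two consequences are also proved in Appendix A.

**Corollary 3.9.** *In Theorem 3.8, suppose that $\theta\ge1$. As $\epsilon\to0$,*
$$\sup\{kE_k(\nu);\ k\ge1,\ \nu\in\mathcal U,\ \Delta(\nu)\ge\epsilon\}\asymp L_\theta(1/\epsilon).$$

**Corollary 3.10.** *Let $\bar\nu\in\mathcal N$ have positive entries, and suppose that the largest type $\theta$ occurring in every neighborhood of $\bar\nu$ is at least $1$. For small $r>0$, the supremum of $E_k$ over all feasible pairs of marginals within distance $r$ of $(\mu,\bar\nu)$ is $\Theta(1/k)$ if $\theta=1$, and $\Theta((\log k)/k)$ otherwise.*

We finish by carrying out the test on the patterns mentioned in the introduction.

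**Example 3.11 (layered DAGs and triangular patterns).** Suppose that $P_+$ splits into levels, with a path from $p$ to $q\neq p$ exactly when $p$ is on a lower level. We claim that the type is at most $1$.

Let $w$ be the level minus its $M$-weighted mean. Let $M^{(l)}$ be the mass of level $l$, and let $F_l$ be the sum of $M_pw_p$ over the levels above $l$. Then $F_l>0$ below the top level. On the arcs from level $l$ to level $l+1$, set
$$u_{pq}=F_l\,\frac{M_pM_q}{M^{(l)}M^{(l+1)}}.$$
This is a multiplier, and it is positive on all covers in $P_+$. The covers entering a null block all start from the highest level among its neighbors, so they are tight as well.

If the row supports of $\mathcal E$ are nested, any two non-null blocks are joined by an arc. So the above applies to every $\nu$, and $\sup_{\mathcal N}E_k=O(1/k)$. For a full triangular pattern of size at least $2$, the marginal $\nu=\mu$ has type $1$, so the uniform rate is exactly $1/k$.

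**Example 3.12 (tridiagonal patterns).** Let $m=n\ge5$ and $\mathcal E=\{|i-j|\le1\}$. Send the mass of each row to its first neighbor in the order $1,2,5,6,\dots,n,3,4$. Arcs respect this order, so every block has one column, by which we label it.

Blocks $3$ and $4$ are null. The arc $1\to2$ is a connected component of $P_+$, so $w_2>0$. No arc enters block $5$, so $w_5\le0$. Hence the cover $5\to4$ has $w_4-w_5\ge1+w_2>1$. The uniform rate is $(\log k)/k$ for every $\mu$.

**Example 3.13 (the pattern (1.1)).** Only columns $1$ and $2$ can be null, and each has a single neighbor. So the DAG on $P_+$ is always connected. If it has at most three vertices, it is layered and the type is at most $1$.

There are four non-null blocks only for $\nu=\mu$, and the arcs are then $1\to3$, $2\to3$ and $2\to4$. If all three are tight, then $\sum_pM_pw_p=0$ forces $w_1=w_2=-(\mu_3+\mu_4)$ and $w_3=w_4=\mu_1+\mu_2$. For this $w$, the only solution of $\partial u=Mw$ is
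$$u_{13}=\mu_1(\mu_3+\mu_4),\qquad u_{24}=\mu_4(\mu_1+\mu_2),\qquad u_{23}=\mu_2\mu_3-\mu_1\mu_4.$$
The type is therefore $1$, $2$ or $3$ according as $u_{23}$ is positive, zero or negative. This proves (1.1).

## 4 Conclusion

The logarithm that [Wan26b] removes for each fixed instance can be removed uniformly in $\nu$ exactly when every face of $\mathcal N$ has only tight, non-idle covers. In the other cases, reaching marginal error $\epsilon$ takes $\Theta(\epsilon^{-1}\log\log\epsilon^{-1})$ or $\Theta(\epsilon^{-1}\log\epsilon^{-1})$ iterations in the worst case.

Three questions remain. The induction in Proposition 3.5 loses a constant factor at each scale, and we do not know whether its constant can be made polynomial in the dimensions. The test ranges over all faces of $\mathcal N$, and its computational complexity is unclear. Finally, one could allow infeasible perturbations of $\nu$ and ask for the uniform rate of convergence of the even iterates.

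## A Remaining proofs

**Proof of Theorem 3.8 for $\theta=0$.** We first show that each $\nu\in\mathcal U$ has a single non-null block. Otherwise, since $\mathcal E$ is connected and $P_+$ has no arc, some null column is adjacent to two blocks. Moving a little mass onto it from a row of one of them creates an arc between non-null blocks. This is impossible, as all marginals near $\mathcal U$ have type $0$.

It follows that $\pi^*=\pi_\nu[x^*]$ for some $x^*$. By compactness and Lemma 2.3, there is $\kappa>0$ such that the edges with $\pi^*_{ij}\ge\kappa$ connect all rows, for every $\nu\in\mathcal U$.

By Lemma 2.4 and Proposition 2.5, $E_{2t}\le\kappa/2$ for $t$ beyond a constant. Then $\log(\pi^{2t}_{ij}/\pi^*_{ij})=O(E_{2t})$ on these edges, so $x^t-x^*$ is within $O(E_{2t})$ of a constant vector. Therefore
$$V_{2t}/\tau\le H(\pi^*\|\pi^{2t})+H(\pi^{2t}\|\pi^*)=\langle x^t-x^*,X_\sharp\pi^{2t}-\mu\rangle\lesssim E_{2t}^2\lesssim V_{2t}-V_{2t+2}.$$
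So $V_k$ decays exponentially, uniformly on $\mathcal U$. The same holds for $E_k$ by (2.1). ∎

**Proof of Corollary 3.9.** Suppose that $\Delta(\nu)\ge\epsilon$. A vertex of the polytope of feasible plans is supported on a forest. Each of its positive entries is thus a difference of partial sums of $\mu$ and $\nu$, and is at least $\epsilon$. For each edge of $\mathcal S(\nu)$, choose a vertex that is positive on it. Their average $\bar u$ is at least $\epsilon/|\mathcal E|$ on $\mathcal S(\nu)$.

Lemma 2.2, applied on $\mathcal S(\nu)$ with $c=K$, gives a feasible plan $K_{ij}e^{\xi_i-\xi_j}\mathbf 1_{\mathcal S(\nu)}$ with $\|\xi\|\lesssim\log(1/\epsilon)$. It satisfies the optimality conditions on $\mathcal S(\nu)$, so it equals $\pi^*$. The positive entries of $\pi^*$ are therefore at least $\epsilon^{O(1)}$.

By Lemmas 2.3 and 2.4 and Proposition 2.5, we get $\pi^{2t}\ge\pi^*/2$ for all $t\ge T$, where $T=\epsilon^{-O(1)}$. Propositions 2.5 and 3.5 then give $R_k\le R_T\lesssim L_\theta(1/\epsilon)$ for every $k$. Lemma 2.4 yields the upper bound.

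For $\theta=1$, the lower bound is Lemma 3.6. For $\theta\ge2$, apply Proposition 3.7 with $t=\lfloor1/\epsilon\rfloor$ and $\nu^0$ in the interior of $\mathcal U$. The differences of partial sums of $\mu$ and $\nu^0+\delta v$ are finitely many fixed affine functions of $\delta$. Hence $\Delta(\nu^0+\delta v)\gtrsim\delta$, and $\delta/\epsilon\to\infty$. So this marginal is admissible for small $\epsilon$, and it satisfies $2tE_{2t}\gtrsim L_\theta(1/\epsilon)$. ∎

**Proof of Corollary 3.10.** Rescaling the rows of a plan does not change its residual graph. So the block structures near $(\mu,\bar\nu)$ are those that occur near $\bar\nu$ with first marginal $\mu$, with slightly different masses. They have no null block, and their covers form a connected graph.

The constants of Section 2 and Lemma 3.3 are uniform for first marginals near $\mu$. This gives the upper bound $O((\log k)/k)$. Theorem 3.8 gives the lower bounds for $\theta=1$ and $\theta=3$.

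Suppose that $\theta=1$. After a small change of the masses, shift $w$ to restore $\sum_pM_pw_p=0$, and correct a positive multiplier along a spanning tree of covers. The type stays at most $1$. The heights stay bounded, the multiplier stays bounded above and below, and non-tight arcs have $w_q-w_p\ge2$. So the constants of Propositions 3.4 and 3.5 are also uniform, and the rate is $O(1/k)$.

Suppose that $\theta=2$. Take a block structure with an idle cover $p\to q$, and a multiplier $u$. Let $A$ be the set of blocks reachable from $q$ by following covers forward, or backward where $u>0$. Then $p\notin A$, since otherwise flow could be pushed around a cycle through $p\to q$.

No cover leaves $A$, and $u$ vanishes on those entering it. So $w$ has $M$-weighted mean zero both on $A$ and on its complement. As $w_q\ne w_p$, it is non-constant on one of these two sets. An arbitrarily small change of the masses therefore makes its mean on $A$ smaller than its mean on the complement.

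If all covers remained tight, the new heights would be a shift of $w$ with mean zero, and would have negative weighted sum on $A$. That sum is the flow of a multiplier into $A$, so it is nonnegative. Hence the perturbed structure has type $3$. Theorem 3.8, applied with the perturbed first marginal and a small ball, gives the lower bound $\Omega((\log k)/k)$. ∎
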